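# The Price of Time-Varying Availability in Stratified Federated Learning: An Entropy Lower Bound and a Matching Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*—Stratified sampling removes the bias caused by time-varying client availability in federated learning. Tang and Wong showed that its convergence guarantee does not depend on availability when every group can fill all sampling slots in every round. We determine how far this conclusion extends. Let $q_k$ be the share of group $k$ in the optimal client allocation. We assume that these shares are attainable in hindsight, and that each group always offers at least a fraction $\alpha$ of its per-round quota, this fraction being at least one client. We consider smooth and strongly convex losses, an infinite client population, known variance bounds, and a number of rounds tending to infinity. We prove that not knowing the future availability multiplies the minimax error by $\sum_k q_k\ln(1/\max\{q_k,\alpha\})$, up to an additive absolute constant. For small $\alpha$, this is the Shannon entropy of the allocation. The lower bound covers all algorithms, and a new first-order algorithm attains the upper bound. For equal shares and an integer number of guaranteed clients, we find the factor exactly. We also give examples in which per-round stratified aggregation loses a factor of order $1/\alpha$, and greedy allocation loses a factor linear in the number of groups, while the optimal factor is bounded.**

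***Index Terms*—Federated learning, stratified sampling, minimax lower bound, online allocation**

## I. Introduction

In federated learning (FL) [1], [2], a central server trains a model by contacting a few clients in each training round. The clients form groups with different data distributions, and the available fraction of each group changes over time. Tang and Wong in [3] proposed the FedSS algorithm to remove the resulting bias. FedSS samples each group separately and weights the groups by their sizes. Its best client allocation is the Neyman allocation [4], which gives group $k$ a share $q_k$ proportional to its size times its gradient standard deviation. The resulting guarantee does not depend on client availability.

This independence rests on the assumption that each group can fill all $S$ sampling slots in every round. A group tied to one language or time zone may violate the assumption for long periods. The server can compensate by sampling a group more heavily while it is plentiful. If the future availability is known and the Neyman totals can be scheduled, then asymptotically nothing is lost. A real server, however, must act before it learns which groups will become scarce.

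Several works study related questions. Shen *et al.* in [5] analyzed stratified client selection without time-varying availability. Ribero *et al.* in [6] minimized a variance bound of the form $\sum_k q_k^2/x_k$ over participation rates $x_k$. They proved that a greedy rule is asymptotically optimal when availability is an irreducible Markov chain. The works [7]–[9] derived convergence rates under more general availability, and [10], [11] studied Neyman allocation with unknown variances. They do not quantify the loss relative to a server that knows the future availability.

The closest results concern online allocation, where water-filling and triangular hard instances are classical [12]–[14]. Banerjee *et al.* in [15], [16] proved that water-filling is minimax optimal for Schur-monotone objectives and that nested instances are the worst case. Their results solve the allocation problem underlying our model when the shares are equal and no availability is guaranteed. Unequal shares make the objective asymmetric, so their theory does not apply. Devanur and Jain in [17] allowed agent-specific concave utilities, with multiplicative guarantees on the total utility. Barman *et al.* in [18] and Huang *et al.* in [19] bounded competitive ratios for generalized means in terms of the number of agents. To our knowledge, no earlier work determines the loss as a function of the shares.

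In this work, we assume that each group always offers a fraction $\alpha$ of its quota and ask three questions:

- How much precision must every algorithm lose by not knowing the future availability?
- Which algorithm attains this limit?
- How far from the limit are per-round aggregation and greedy allocation?

The main difficulty is that the shares may have many different scales. A small group can become scarce early without making the Neyman totals infeasible, whereas a large group cannot. Our algorithm therefore starts with equal allocation and moves gradually to Neyman allocation. Our lower bound makes more groups scarce than feasibility permits, and decides only later which of them recover.

Under the model of Section II, and as the number of rounds tends to infinity, our contributions are the following:

- We prove that the optimal loss factor lies between $\Lambda-7$ and $\Lambda+5$ for every share vector, where $\Lambda=\sum_k q_k\ln(1/\max\{q_k,\alpha\})$. The lower bound allows unlimited local computation and communication. The upper bound uses at most two gradients per client and does not require knowledge of $\alpha$.
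- For $K\ge2$ equal shares and integer $\alpha S/K$, we compute the factor exactly. It exceeds one for every $\alpha<1$. Thus, in this case, independence from availability fails as soon as a group may fall below its quota.
- We construct an example in which FedSS loses a factor of at least $1/(\alpha(2-\alpha))$, although $\ln(1/\alpha)+5$ is attainable. In another example, greedy allocation loses $K/6$, although $6.4$ is attainable.

Section II gives the model, and Section III reduces learning to client allocation. Section IV contains the main bounds. Section V compares them with existing schemes, and Section VI concludes.

## II. System Model

There are $K$ groups, indexed by $\mathcal K=\{1,\dots,K\}$, with weights $p_k>0$ that sum to one. A sampled client of group $k$ has a loss function $f:\mathbb R^d\to\mathbb R$ drawn independently from an unknown distribution $P_k$. This is the infinite-population version of the model in [3], in which no client is sampled twice. Let $F_k=\mathbb E_{f\sim P_k}[f]$, assumed finite, and $F=\sum_kp_kF_k$. Let $\boldsymbol\omega^\star$ be the minimizer of $F$. An *instance* is a tuple $(P_k)_{k\in\mathcal K}$ that satisfies the following assumptions, with given positive constants $\mu\le\beta$, $H_k$, and $D$.

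**Assumption 1.** *Almost surely, $f$ is $\mu$-strongly convex and $\nabla f$ is $\beta$-Lipschitz.*

**Assumption 2.** *For all $k$ and $\boldsymbol\omega$, $\mathbb E_{f\sim P_k}\|\nabla f(\boldsymbol\omega)-\nabla F_k(\boldsymbol\omega)\|^2\le H_k^2$.*

**Assumption 3.** *The minimizer satisfies $\|\boldsymbol\omega^\star\|\le D$.*

The shares of the optimal client allocation [3, Proposition 1] are

$$q_k\triangleq p_kH_k/\bar H,\qquad \bar H\triangleq\sum_kp_kH_k. \tag{1}$$

For $B\subseteq\mathcal K$, we call $q(B)\triangleq\sum_{k\in B}q_k$ the *mass* of $B$.

### A. FL Process with Scarce Groups

There are $T$ training rounds. At the start of round $t$, the server observes the number $A_t^k$ of available clients in each group. It then samples $S_t^k\le A_t^k$ clients from group $k$, subject to $\sum_kS_t^k\le S$. A sampled client may reveal its entire loss function. After round $T$, the server outputs a model $\hat{\boldsymbol\omega}$. An algorithm may be randomized and may use all past observations. It knows the constants of the model, but not the instance or the future availability.

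The array $(A_t^k)$ is called a *trace*. It is fixed before training and does not depend on the sampled data. Write $A_t(B)=\sum_{k\in B}A_t^k$. For $\alpha\in(0,1]$, a trace is *admissible* if

$$A_t^k\ge\alpha q_kS\quad\text{for all }t,k, \tag{2}$$

$$\sum_{t=1}^T\min\{S,A_t(B)\}\ge q(B)ST\quad\text{for all }B\subseteq\mathcal K. \tag{3}$$

Condition (3) says that the Neyman totals are attainable in hindsight. It is clearly necessary for this. For sufficiency, consider a network with capacity $\lfloor q_kST\rfloor$ from a source to group $k$, capacity $A_t^k$ from group $k$ to round $t$, and capacity $S$ from each round to a sink. By (3) and the max-flow min-cut theorem, an integer schedule gives $\lfloor q_kST\rfloor$ clients to every group $k$.

The assumption $A_t^k\ge S$ in [3] implies (2) and (3) with $\alpha=1$. To limit the effect of rounding, we assume throughout that the guaranteed supply is at least one client.

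**Assumption 4.** *For all $k$, $\alpha q_kS\ge1$.*

In particular, $S\ge K$ and $b_k\triangleq\lceil\alpha q_kS\rceil<2\alpha q_kS$. In our constructions, group $k$ is *open* in round $t$ if $A_t^k=S$, and *scarce* if $A_t^k=b_k$.

### B. Performance Metric

As in [3], the *precision* of an algorithm is $\mathbb E[F(\hat{\boldsymbol\omega})]-F(\boldsymbol\omega^\star)$. We compare it with

$$V_T\triangleq\frac{\bar H^2}{2\mu ST}.$$

Corollary 1 below shows that $V_T$ is asymptotically the minimax precision of a server that knows the admissible trace in advance. The *price of time-varying availability* is

$$\rho_T\triangleq\inf_{\text{algorithms}}\ \sup_{\text{instances, admissible traces}}\frac{\mathbb E[F(\hat{\boldsymbol\omega})]-F(\boldsymbol\omega^\star)}{V_T}. \tag{4}$$

We will express it through the truncated entropy

$$\Lambda\triangleq\sum_kq_k\ln\frac1{\max\{q_k,\alpha\}}. \tag{5}$$

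All limits are taken as $T\to\infty$ with the other parameters fixed. Constants in $O(\cdot)$ may depend on those parameters, but not on the instance or the trace.

## III. Reduction to Client Allocation and FedPS Algorithm

In this section, we show that $\rho_T$ is asymptotically the value of a deterministic allocation problem. Both directions use standard tools. The lower bound is a van Trees argument [20], and the algorithm uses the gradient correction of stochastic variance reduction [21], [22].

### A. Allocation Rules and Notations

An *allocation rule* is a deterministic map from the first $t$ rounds of a trace to real numbers $S_t^k\in[0,A_t^k]$ with $\sum_kS_t^k\le S$. It is *integral* if these numbers are integers. Its normalized counts and its cost are

$$x_k\triangleq\frac1{ST}\sum_{t=1}^TS_t^k,\qquad J(\boldsymbol x)\triangleq\sum_k\frac{q_k^2}{x_k}.$$

We write $x_k(r)$ for the same normalized sum over rounds $t\le r$. We also define $\epsilon_k\triangleq\pi^2H_k^2/(\mu^2D^2ST)$, which is $O(1/T)$.

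### B. Precision of an Arbitrary Algorithm

**Lemma 1** (Statistical Bound)**.** *For every algorithm, there is an allocation rule such that, on every trace, the worst-case precision over instances is at least $V_TJ(\boldsymbol x+\boldsymbol\epsilon)$. If the algorithm samples according to an allocation rule, then that rule can be used.*

*Proof.* Let $R=\mu D$. For $\boldsymbol\theta\in[-R,R]^K$, give a client of group $k$ the loss

$$f(\boldsymbol\omega)=\frac\mu2\|\boldsymbol\omega\|^2-z\omega_1,\qquad z\sim\mathcal N(\theta_k,H_k^2). \tag{6}$$

Assumptions 1–3 hold. With $\zeta=\mu\hat\omega_1-\sum_kp_k\theta_k$, we have $F(\hat{\boldsymbol\omega})-F(\boldsymbol\omega^\star)\ge\zeta^2/(2\mu)$.

Draw the $\theta_k$ independently with density $w(\theta)=R^{-1}\cos^2(\pi\theta/(2R))$, whose Fisher information is $\pi^2/R^2$. Define the rule as the expectation of the algorithm's allocation over this prior, the data, and the random seed. Its value in round $t$ depends only on the first $t$ rounds of the trace.

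Fix a trace. We may assume $\mathbb E[\zeta^2]<\infty$. Let $z_{k,1},\dots,z_{k,n_k}$ be the values observed from group $k$. The sampling decisions contribute no factor depending on $\boldsymbol\theta$ to the likelihood. Hence the derivative of the joint log-density with respect to $\theta_k$ is

$$Y_k=\frac{w'(\theta_k)}{w(\theta_k)}+\sum_{i=1}^{n_k}\frac{z_{k,i}-\theta_k}{H_k^2}.$$

Given $\boldsymbol\theta$, the summands are martingale differences in the order of sampling, and there are at most $ST$ of them. Thus $\mathbb E[Y_kY_l]=0$ for $k\ne l$, and

$$\mathbb E[Y_k^2]=\frac{\pi^2}{R^2}+\frac{\mathbb E[n_k]}{H_k^2}=\frac{ST(x_k+\epsilon_k)}{H_k^2}.$$

Since $w(\pm R)=0$, integration by parts in $\theta_k$ gives $\mathbb E[\zeta Y_k]=p_k$. By Bessel's inequality,

$$\mathbb E[\zeta^2]\ge\sum_k\frac{p_k^2}{\mathbb E[Y_k^2]}=\frac{\bar H^2}{ST}J(\boldsymbol x+\boldsymbol\epsilon).$$

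The worst-case precision is at least the average precision under the prior. □

### C. FedPS Algorithm

We now turn an integral allocation rule into a learning algorithm, called FedPS (pooled stratified sampling). It pools the gradients of each group across rounds before weighting the groups. Let $m=\lceil T^{3/4}\rceil$. In both stochastic gradient descent (SGD) phases below, step $j$ has size $\eta_j=2/(\mu(j+j_0))$, where $j_0=4\beta^2/\mu^2$.

*1) Pilot phase:* In each of the first $m$ rounds, the server samples one client $f^k$ from every group. Starting from $\boldsymbol 0$, it takes one SGD step per round with the gradient $\sum_kp_k\nabla f^k(\boldsymbol\omega)$. Let $\tilde{\boldsymbol\omega}$ be the result.

*2) Pooling phase:* The server simulates the allocation rule from round 1 and follows it in rounds $m+1,\dots,T-m$. Each sampled client reports its gradient at $\tilde{\boldsymbol\omega}$. Let $\hat{\boldsymbol g}_k$ be the average of all reports from group $k$, and let $\hat{\boldsymbol g}=\sum_kp_k\hat{\boldsymbol g}_k$.

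*3) Correction phase:* In each of the last $m$ rounds, the server again samples one client per group. Starting from $\tilde{\boldsymbol\omega}$, it takes one SGD step per round with

$$\boldsymbol g(\boldsymbol\omega)=\hat{\boldsymbol g}+\sum_kp_k\big(\nabla f^k(\boldsymbol\omega)-\nabla f^k(\tilde{\boldsymbol\omega})\big). \tag{7}$$

The last iterate is $\hat{\boldsymbol\omega}$.

**Lemma 2** (Precision of FedPS)**.** *Fix a constant $C$. On every instance and every admissible trace on which the rule has $J(\boldsymbol x)\le C$, the precision of FedPS is at most $V_T\big(J(\boldsymbol x)+O(T^{-1/4})\big)$.*

The proof is given in the Appendix.

**Corollary 1** (Benchmark)**.** *If the server knows the admissible trace in advance, its minimax precision is $(1+o(1))V_T$. If $\alpha=1$, then $\rho_T\to1$ without this knowledge.*

*Proof.* The Cauchy–Schwarz inequality gives $J(\boldsymbol x+\boldsymbol\epsilon)\ge1/(1+\sum_k\epsilon_k)$, so Lemma 1 yields both lower bounds. For the upper bounds, run FedPS with the integer schedule of Section II-A, whose cost is $1+O(1/T)$. When $\alpha=1$, use the schedule for the constant trace $A_t^k=\lceil q_kS\rceil$, which is feasible on every admissible trace. □

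For comparison, with $E$ epochs and $M$ mini-batches, the client-sampling term alone in [3, Theorem 1] is asymptotically $16(\beta/\mu)EM\,V_T$ under optimal allocation and an infinite population.

## IV. Price of Time-Varying Availability

We first construct an allocation rule whose cost is below $\Lambda+5$. We then show that no rule can guarantee less than $\Lambda-7$. Finally, we solve the case of equal shares exactly.

### A. Progressive Client Allocation

For $u>0$ and $\lambda\ge0$, define

$$W(u)\triangleq\sum_k\min\{q_k,u\},\qquad \gamma_k(\lambda)\triangleq\int_0^\lambda\frac{\min\{q_k,u\}}{W(u)}\,du. \tag{8}$$

The function $W$ is non-decreasing and at most one, and $W(u)/u$ is non-increasing. Each $\gamma_k$ is strictly increasing, unbounded, and 1-Lipschitz, and $\sum_k\gamma_k(\lambda)=\lambda$. The integrand in (8) equals $1/K$ for small $u$ and $q_k$ for large $u$.

A group that has received $n_k$ slots so far has *level* $\gamma_k^{-1}(n_k/(ST))$. The *progressive rule* assigns the slots of each round one at a time. Each slot goes to a group of lowest level among those that still have an unsampled available client, with ties broken by index. The round ends when the slots or the clients run out. The rule does not use $\alpha$.

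**Lemma 3** (Upper Bound)**.** *On every admissible trace, the progressive rule has $J(\boldsymbol x)\le\Lambda+2+2\ln4+O(1/T)$.*

*Proof.* Relabel the groups so that their final levels satisfy $\lambda_1\le\dots\le\lambda_K$. Let $s_k=q_1+\dots+q_k$ and $s_0=0$. Put $\delta=K/(ST)$, $\lambda_k'=\lambda_k+\delta$, and $x_k'=x_k+\delta$.

*Step 1: Bounds on the counts.* Fix $k$ and let $B=\{1,\dots,k\}$. Call a slot *low* if its recipient had level at most $\lambda_k$ just before receiving it. Group $l$ receives at most $ST\gamma_l(\lambda_k)+1$ low slots, so there are at most $ST\lambda_k'$ low slots in total.

Every slot given to $B$ is low. If an available client of $B$ remains unsampled in a round, then all $S$ slots of that round are used and are low. Round $t$ therefore has at least $\min\{S,A_t(B)\}$ low slots, and (3) gives $\lambda_k'\ge s_k$. The same observation shows that group $k$ has an unsampled available client in at most $T\lambda_k'$ rounds. In every other round, it receives at least $\alpha q_kS$ slots. Since $\gamma_k$ is 1-Lipschitz, we obtain

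$$\lambda_k'\ge s_k,\qquad x_k'\ge\gamma_k(\lambda_k'),\qquad x_k'\ge\alpha q_k(1-\lambda_k'). \tag{9}$$

By the monotonicity of $W$, we also have

$$\gamma_k(\lambda)\ge\frac{q_k(\lambda-q_k/2)}{W(\lambda)}\quad\text{for }\lambda\ge q_k. \tag{10}$$

*Step 2: The cost of one group.* Define

$$\psi(s)=\begin{cases}\min\{16/\alpha,\,1/s\},&0<s\le\alpha/4,\\ W(4s)/s,&\alpha/4<s\le1.\end{cases}$$

We claim that

$$\frac{q_k^2}{x_k'}\le\int_{s_{k-1}}^{s_k}\psi(s)\,ds. \tag{11}$$

First suppose $s_k\le\alpha/4$. If $\lambda_k'\le3/4$, the last inequality in (9) gives $x_k'\ge\alpha q_k/4$. Otherwise, (9) and (10) give $x_k'\ge q_k(3/4-1/8)\ge\alpha q_k/4$. Since $\psi\ge4/\alpha$ on $(0,\alpha/4]$, inequality (11) follows.

Now suppose $s_k>\alpha/4$. Let $\bar s=s_k-q_k/2$ be the midpoint of $[s_{k-1},s_k]$. By (9) and (10),

$$\frac{q_k^2}{x_k'}\le\frac{q_kW(s_k)}{\bar s}=\int_{s_{k-1}}^{s_k}W(s_k)\Big(\frac2{\bar s}-\frac s{\bar s^2}\Big)ds.$$

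The expression in parentheses is the tangent to $1/s$ at $\bar s$, and $\bar s\ge s_k/2$. The integrand is thus at most $W(s_k)\min\{1/s,4/s_k\}$, which is at most $\min\{1/s,16/\alpha\}$. It is also at most $W(4s)/s$. This follows from the monotonicity of $W$ when $4s\ge s_k$, and from that of $W(u)/u$ when $4s<s_k$. Hence (11) holds in this case too.

*Step 3: Summation.* Summing (11) over $k$ and using $W(u)=1$ for $u\ge1$, we get

$$J(\boldsymbol x')\le1+\ln4+\int_\alpha^4\frac{W(u)}u\,du=1+2\ln4+\int_\alpha^1\frac{W(u)}u\,du.$$

The last integral equals $\Lambda+\sum_k\max\{q_k-\alpha,0\}\le\Lambda+1$. In particular, $x_k'\ge q_k^2/(\Lambda+5)$. Replacing $\boldsymbol x'$ by $\boldsymbol x$ therefore changes the cost by $O(1/T)$. □

### B. A Hard Trace for Every Allocation Rule

**Lemma 4** (Lower Bound)**.** *For all sufficiently large $T$ and every allocation rule, there is an admissible trace on which $J(\boldsymbol x+\boldsymbol\epsilon)\ge\Lambda-7$.*

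*Proof.* We may assume $\alpha<1/16$, since otherwise $\Lambda\le\ln16<7$. Because $\sum_kb_k/S<2\alpha$, we can take $T\ge2$ so large that

$$\frac1T+\sum_k\Big(\frac{b_k}S+\epsilon_k\Big)\le2\alpha,\qquad\sum_k\epsilon_k\le\frac1{16}. \tag{12}$$

Let $\tau_i=1/i^2$ and $\Delta_i=\tau_i-\tau_{i+1}$. Choose $I\ge4$ with $\tau_{I+1}\le\alpha$. Define

$$U(s)=\sum_{k:\,q_k\le s/2}q_k\Big(1-\frac{q_k}s\Big),$$

which is non-decreasing and at most one. We build the trace by simulating the rule. Since the rule is deterministic, the result is a fixed trace.

*Step 1: Forward pass.* All groups start open. For $i=I,I-1,\dots,4$, checkpoint $i$ takes place at the end of round $r_i=\lceil\tau_iT\rceil$. At this checkpoint, a set $B_i$ of open groups becomes scarce. Let $Z_i=\sum_{j>i}q(B_j)$ and

$$h_i=\max\{U(\tau_{i+1})-Z_i-\Delta_i,\,0\}\cdot\frac{\tau_{i+1}}{\tau_i+2\alpha}. \tag{13}$$

If $h_i=0$, set $B_i=\emptyset$. Otherwise, let $y_k=x_k(r_i)+b_k/S+\epsilon_k$. By (12), $\sum_ky_k\le\tau_i+2\alpha$. Call a group *eligible* if it is open and $q_k\le\tau_{i+1}/2$. Call an eligible group *undersampled* if

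$$y_k\le q_k(\tau_{i+1}-q_k)/h_i. \tag{14}$$

Give each eligible group the weight $q_k(1-q_k/\tau_{i+1})$. The total weight is at least $U(\tau_{i+1})-Z_i$. The eligible groups that violate (14) have total weight at most

$$\frac{h_i}{\tau_{i+1}}\sum_ky_k\le U(\tau_{i+1})-Z_i-\Delta_i.$$

The undersampled groups thus have weight, and hence mass, at least $\Delta_i$. Let $B_i$ be an inclusion-minimal set of them with mass at least $\Delta_i$. Then $q(B_i)\le\Delta_i+\tau_{i+1}/2$. Consequently, for every $i\ge4$,

$$Z_i+\Delta_i\le\tau_i+\frac12\sum_{j\ge i+2}\frac1{j^2}\le\frac1{i^2}+\frac1{2(i+1)}\le\frac1{i+1}. \tag{15}$$

The total mass made scarce is at most $Z_4+\Delta_4+\tau_5/2<1/2$.

*Step 2: Backward pass.* After checkpoint 4, we select a set $\mathcal C$ of groups that remain scarce. Start with a cursor $c=\tau_4=1/16$. For $i=4,\dots,I$, repeat the following while $c>\tau_{i+1}$:

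- If $h_i=0$, move the cursor to $\tau_{i+1}$.
- If $h_i>0$, add an unused group $k\in B_i$ to $\mathcal C$, assign it the interval $\mathcal I_k=(c-q_k,c]$, and move the cursor to $c-q_k$.

Stage $i$ starts with $c\le\tau_i$. When $h_i>0$, we have $q(B_i)\ge\Delta_i$, so an unused group exists whenever one is needed. Every point passed in stage $i$ lies in $(\tau_{i+1}/2,\tau_i]$. The intervals $\mathcal I_k$ are disjoint subsets of $(0,1/16]$, and the cursor ends at or below $\alpha$.

The groups in $\mathcal C$ stay scarce until round $T$. All other groups are open after round $r_4$. This completes the trace.

*Step 3: Admissibility.* Condition (2) is immediate. To verify (3), consider a nonempty set $B$.

If some member of $B$ is never made scarce, the left side of (3) is $ST$. Otherwise, $q(B)<1/2$. If $B\not\subseteq\mathcal C$, some member is open in the last $T-r_4\ge T/2$ rounds, which suffices. If $B\subseteq\mathcal C$, take the member whose interval has the largest right endpoint $c$. This member belongs to some $B_i$ with $c\le\tau_i$, so it is open in at least $cT$ rounds. Since the intervals are disjoint, $q(B)\le c$. Thus (3) holds in all cases.

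*Step 4: Cost.* Let $k\in\mathcal C\cap B_i$ have the interval $(c-q_k,c]$. Group $k$ receives at most $b_k$ slots per round after checkpoint $i$. Hence its final value of $x_k+\epsilon_k$ is at most the value $y_k$ in (14). Since $c>\tau_{i+1}$,

$$\frac{q_k^2}{x_k+\epsilon_k}\ge\frac{h_iq_k}{c-q_k}\ge\int_{\mathcal I_k}\frac{h_i}s\,ds. \tag{16}$$

Next, we bound $h_i$ from below. The first factor in (13) lies in $[0,1]$, and the second is at least $1-\Delta_i/\tau_i-2\alpha/(\tau_i+2\alpha)$. Using (15) and $\Delta_i/\tau_i\le2/(i+1)$, we get

$$h_i\ge U(\tau_{i+1})-\frac3{i+1}-\frac{2\alpha}{\tau_i+2\alpha}.$$

For $i\ge4$ and $s\in(\tau_{i+1}/2,\tau_i]$, we have $\tau_{i+1}\ge16s/25$ and $1/(i+1)\le\sqrt{2s}$. At every point $s$ passed in stage $i$, it follows that

$$h_i\ge\max\{h(s),0\},\qquad h(s)\triangleq U(16s/25)-3\sqrt{2s}-\frac{2\alpha}{s+2\alpha}.$$

This includes the stages with $h_i=0$. The cursor passes all of $(\alpha,1/16]$, so (16) yields

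$$\sum_{k\in\mathcal C}\frac{q_k^2}{x_k+\epsilon_k}\ge\int_\alpha^{1/16}\frac{h(s)}s\,ds. \tag{17}$$

Let $a_k=\max\{\alpha,25q_k/8\}$. If $a_k<1/16$, the contribution of group $k$ to the integral of $U(16s/25)/s$ is

$$q_k\int_{a_k}^{1/16}\Big(\frac1s-\frac{25q_k}{16s^2}\Big)ds\ge q_k\Big(\ln\frac1{16a_k}-\frac12\Big).$$

If $a_k\ge1/16$, the contribution is zero and the same lower bound holds. Note that $16a_k\le50\max\{q_k,\alpha\}$. The two negative terms of $h$ cost at most

$$\int_0^{1/16}\frac{3\sqrt{2s}}s\,ds=\frac3{\sqrt2},\qquad\int_\alpha^\infty\frac{2\alpha\,ds}{s(s+2\alpha)}=\ln3.$$

The right side of (17) is therefore at least $\Lambda-\ln50-1/2-3/\sqrt2-\ln3>\Lambda-7.7$.

Finally, $q(\mathcal C)\le1/16$. By the Cauchy–Schwarz inequality and (12), the groups outside $\mathcal C$ contribute at least $(15/16)^2/(17/16)>0.8$ to $J(\boldsymbol x+\boldsymbol\epsilon)$. Adding the two parts proves the lemma. □

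### C. Minimax Precision

**Theorem 1** (Price of Availability)**.** *Under Assumptions 1–4, for every share vector $(q_k)$ and every $\alpha\in(0,1]$,*

$$\max\{1,\Lambda-7\}\le\liminf_{T\to\infty}\rho_T\le\limsup_{T\to\infty}\rho_T\le\Lambda+5. \tag{18}$$

*The lower bound holds already for the quadratic losses (6). The upper bound is attained by FedPS with the progressive rule.*

*Proof.* The lower bound follows from Lemmas 1 and 4 and Corollary 1. The upper bound follows from Lemmas 2 and 3, since $2+2\ln4<5$. □

**Remark 1** (Entropy)**.** *If $\alpha\le\min_kq_k$, then $\Lambda$ is the Shannon entropy of the optimal client allocation. The price can thus be arbitrarily large even though every group is present in every round.*

**Remark 2** (Impact of $\alpha$ and $K$)**.** *We always have $\Lambda\le\min\{\ln(1/\alpha),\ln K\}$. Splitting a set of groups of total mass $\varepsilon$ into smaller groups, with the total share unchanged, increases $\Lambda$ by at most $\varepsilon\ln(1/\alpha)$.*

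### D. Exact Price for Equal Shares

Theorem 1 has the exact leading constant as $\Lambda$ grows, but its lower bound exceeds one only when $\Lambda>8$. For equal shares, we close the gap. Given $\alpha<1$, define $\sigma_0=0$ and, for $j=1,\dots,K$,

$$\sigma_j=\frac{(1-\alpha)j}{K-\alpha j},\qquad\ell_j=\alpha+(1-\alpha)K\sum_{i=1}^j\frac{\sigma_i-\sigma_{i-1}}{K-i+1}. \tag{19}$$

**Theorem 2** (Equal Shares)**.** *Suppose that $q_k=1/K$ for all $k$, that $\alpha<1$, and that $\alpha S/K$ is a positive integer. Under Assumptions 1–3,*

$$\lim_{T\to\infty}\rho_T=\frac1K\sum_{j=1}^K\frac1{\ell_j}. \tag{20}$$

*This value exceeds one whenever $K\ge2$. For $K=2$, it equals $(2-\alpha)^2/(3-2\alpha)$.*

The proof, given in the Appendix, extends the majorization argument of [15], [16] to traces with a guaranteed supply. As $\alpha\to0$, the vector $(\ell_j)$ reduces to the harmonic load vector of those works.

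## V. Comparison with Existing Schemes

FedPS differs from existing schemes in its aggregation and in its allocation. The following examples show that each of the two standard choices can lose an unbounded factor.

### A. Per-Round Aggregation

FedSS replaces the global model in each round by the $p_k$-weighted sum of the group averages of the local models. We start it at $\boldsymbol 0$. We allow any integral allocation rule with $S_t^k\ge1$, and any deterministic step sizes and numbers of local steps that are common to the clients in a round.

**Proposition 1** (FedSS)**.** *Suppose that $q_k=1/K$, that $K$ and $T$ are even, and that $\alpha S/K$ is a positive integer. There are an instance and an admissible trace of period two on which the precision of FedSS is at least*

$$\Big(\frac1{\alpha(2-\alpha)}-O(1/T)\Big)V_T.$$

*Proof.* Split the groups into two halves. In odd rounds, the first half is scarce and the second is open. In even rounds, the roles are exchanged. A nonempty set within one half has mass at most $1/2$ and has an open member in $T/2$ rounds. Every other nonempty set always has an open member. The trace is therefore admissible.

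Use the losses (6) with all $\theta_k=R=\mu D$. In round $t$, local training maps the first coordinate $\omega_1$ to $(1-a_t)\omega_1+a_tz/\mu$ for a deterministic $a_t$. Hence $\mu\hat\omega_1=\sum_tc_t\sum_kp_k\bar z_t^k$, where the $c_t$ are deterministic and $\bar z_t^k$ is the sample mean of group $k$ in round $t$.

The scarce half receives $s\le\alpha S/2$ slots. By the Cauchy–Schwarz inequality, the variance of $\sum_kp_k\bar z_t^k$ satisfies

$$\bar H^2\sum_k\frac{q_k^2}{S_t^k}\ge\frac{\bar H^2}4\Big(\frac1s+\frac1{S-s}\Big)\ge v\triangleq\frac{\bar H^2}{S\alpha(2-\alpha)}.$$

With $c=\sum_tc_t$, the precision multiplied by $2\mu$ is at least $(1-c)^2R^2+c^2v/T\ge(R^{-2}+T/v)^{-1}$. □

Table I evaluates Theorem 2 and Proposition 1. The entries are values of the formulas, not experimental results.

**TABLE I. Limiting worst-case precision divided by $V_T$, with equal shares.**

| $K$ | $\alpha$ | Optimal algorithm | FedSS (at least) |
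|---|---|---|---|
| 2 | 0.5 | 1.125 | 1.33 |
| 2 | 0.1 | 1.29 | 5.26 |
| 2 | 0.01 | 1.33 | 50.2 |
| 10 | 0.1 | 1.90 | 5.26 |

### B. Greedy Allocation

The *greedy rule* gives each slot to a group with the smallest ratio $n_k/q_k$ among those with an unsampled available client. This is water-filling in proportion to the shares. It follows the steepest descent direction of $J$, as the rule in [6] does with smoothed rates in place of cumulative counts.

**Proposition 2** (Greedy Allocation)**.** *Let $q_k=2^{k-1}/(2^K-1)$ and $\alpha\le q_1$, and suppose Assumption 4 holds. On some admissible trace, every algorithm that samples by the greedy rule has worst-case precision at least $(K/6-O(1/T))V_T$. In contrast, $\limsup_T\rho_T\le5+2\ln2<6.4$.*

*Proof.* Let $s_k=q_1+\dots+q_k<2q_k$. Keep group $k$ open through round $r_k=\lceil s_kT\rceil$, and scarce afterwards. A set with largest index $k$ has mass at most $s_k$, so the trace is admissible.

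Group $K$ is always open and has $q_K\ge1/2$. During the first $r_k$ rounds, group $k$ can therefore receive a slot only when $n_k/q_k\le n_K/q_K\le2Sr_k$. It follows that

$$x_k\le2q_ks_k+b_k/S+O(1/T)\le6q_k^2+O(1/T).$$

Lemma 1 gives the first claim. For the second, $\Lambda\le\ln2\cdot\sum_kq_k(K-k+1)\le2\ln2$, and Theorem 1 applies. □

## VI. Conclusion

We determined how far the availability-independent guarantee of stratified FL extends, for smooth and strongly convex losses, an infinite population, and a long training horizon. Nothing is lost when each group always offers its own quota. When a group may fall to a fraction $\alpha$ of its quota, and the Neyman totals remain attainable in hindsight, the minimax loss factor is the truncated entropy of the allocation, up to an additive constant. Pooling gradients across rounds with progressive allocation attains this factor.

The exact additive constant for unequal shares remains open. Our analysis also does not cover finite populations in which clients are revisited, unknown variance bounds, or the optimal lower-order terms in $T$.

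## Appendix

*1) Proof for Lemma 2:* We first record a standard SGD bound. Let $\Phi$ be $\mu$-strongly convex with minimizer $\boldsymbol u^\star$. Suppose each step uses an independent copy of a random $\beta$-Lipschitz map $\boldsymbol g$ with mean $\nabla\Phi$ and $\mathbb E\|\boldsymbol g(\boldsymbol u^\star)\|^2\le\nu^2$. Let $d_j=\mathbb E\|\boldsymbol u_j-\boldsymbol u^\star\|^2$ for the iterates $\boldsymbol u_j$. Since $\eta_j\le\mu/(2\beta^2)$,

$$d_j\le(1-2\mu\eta_j+2\beta^2\eta_j^2)d_{j-1}+2\eta_j^2\nu^2\le(1-\mu\eta_j)d_{j-1}+2\eta_j^2\nu^2.$$

Multiplying by $(j+j_0)(j+j_0-1)$ and summing over $j$ gives

$$d_m\le\frac{j_0^2d_0}{m^2}+\frac{8\nu^2}{\mu^2m}. \tag{21}$$

*Pilot phase.* Apply (21) with $\Phi=F$, $d_0\le D^2$, and $\nu^2=\sum_kp_k^2H_k^2$. This gives $\mathbb E\|\tilde{\boldsymbol\omega}-\boldsymbol\omega^\star\|^2=O(1/m)$.

*Pooling phase.* The number of reports from group $k$ is determined by the trace and is at least $STx_k-2mS$. Moreover, $x_k\ge q_k^2/C$. Given $\tilde{\boldsymbol\omega}$, the reports are independent and unbiased. Hence $\boldsymbol e=\hat{\boldsymbol g}-\nabla F(\tilde{\boldsymbol\omega})$ satisfies, for large $T$,

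$$\mathbb E\|\boldsymbol e\|^2\le\sum_k\frac{p_k^2H_k^2}{STx_k-2mS}=2\mu V_T\big(J(\boldsymbol x)+O(m/T)\big). \tag{22}$$

*Correction phase.* Condition on the first two phases. The map (7) is $\beta$-Lipschitz, and its mean is the gradient of $\Phi(\boldsymbol\omega)=F(\boldsymbol\omega)+\langle\boldsymbol e,\boldsymbol\omega\rangle$. The minimizer $\boldsymbol\omega^\circ$ of $\Phi$ satisfies $\nabla F(\boldsymbol\omega^\circ)=-\boldsymbol e$, so $\|\boldsymbol\omega^\circ-\boldsymbol\omega^\star\|\le\|\boldsymbol e\|/\mu$.

The vector $\boldsymbol g(\boldsymbol\omega^\circ)$ has mean zero. Its second moment is thus the variance of the sum in (7), which is at most $\beta^2\|\boldsymbol\omega^\circ-\tilde{\boldsymbol\omega}\|^2$. Applying (21) and then removing the conditioning, we obtain

$$\mathbb E\|\hat{\boldsymbol\omega}-\boldsymbol\omega^\circ\|^2\le O(1/m)\,\mathbb E\|\boldsymbol\omega^\circ-\tilde{\boldsymbol\omega}\|^2=O(1/m^2).$$

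By strong convexity and smoothness,

$$2\mu\big(F(\hat{\boldsymbol\omega})-F(\boldsymbol\omega^\star)\big)\le\|\nabla F(\hat{\boldsymbol\omega})\|^2\le\big(\|\boldsymbol e\|+\beta\|\hat{\boldsymbol\omega}-\boldsymbol\omega^\circ\|\big)^2.$$

By Minkowski's inequality, the expectation of the right side is at most $\big(\sqrt{\mathbb E\|\boldsymbol e\|^2}+O(1/m)\big)^2$. The lemma follows from (22), because $m/T$ and $\sqrt T/m$ are both $O(T^{-1/4})$. □

*2) A Comparison Lemma:* For $\boldsymbol u\in\mathbb R^K$, let $L_j(\boldsymbol u)=\sum_{i<j}u_i+(K-j+1)u_j$. Adding $\delta$ to every coordinate adds $K\delta$ to $L_j$. Since $L_1(\boldsymbol u)=Ku_1$ and $L_j(\boldsymbol u)-L_{j-1}(\boldsymbol u)=(K-j+1)(u_j-u_{j-1})$, definition (19) gives

$$L_j(\boldsymbol\ell)=K\big(\alpha+(1-\alpha)\sigma_j\big). \tag{23}$$

**Lemma 5** (Comparison)**.** *Let $\boldsymbol u$ and $\boldsymbol v$ be positive vectors with $v_1\le\dots\le v_K$. If $L_j(\boldsymbol u)\le L_j(\boldsymbol v)$ for all $j$, then $\sum_j1/u_j\ge\sum_j1/v_j$.*

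*Proof.* Let $G_j=\sum_{i\le j}(v_i-u_i)$. The hypothesis reads $(K-j+1)G_j\ge(K-j)G_{j-1}$, so all $G_j\ge0$ by induction. By convexity, $\sum_j(1/u_j-1/v_j)\ge\sum_j(v_j-u_j)/v_j^2$. The right side is nonnegative by summation by parts, because $1/v_j^2$ is positive and non-increasing. □

*3) Proof for Theorem 2:* Let $b=\alpha S/K$ and $X_k=Kx_k$, so that $J(\boldsymbol x)=K^{-1}\sum_k1/X_k$.

*Lower bound.* Take the rule given by Lemma 1, and start with all groups open. For $j=1,\dots,K$, at the end of round $\lceil\sigma_jT\rceil$, make an open group with the smallest count permanently scarce, and label it $j$. Any set of $j$ groups has a member that is open for at least $\sigma_jT$ rounds. For this set, the left side of (3) is at least

$$ST\big(\sigma_j+(1-\sigma_j)\alpha j/K\big)=STj/K.$$

The trace is thus admissible.

Fix $j$, let $r=\lceil\sigma_jT\rceil$, and put $y_k=Kx_k(r)+\alpha(1-r/T)$. We have $X_i\le y_i$ for $i\le j$, and $y_j\le y_k$ for $k>j$. By (23),

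$$L_j(\boldsymbol X)\le\sum_ky_k\le K\big(\alpha+(1-\alpha)r/T\big)\le L_j(\boldsymbol\ell)+K/T.$$

Apply Lemma 5 with $u_j=X_j+K\epsilon_j$ and $v_j=\ell_j+1/T+K\max_k\epsilon_k$. This gives $J(\boldsymbol x+\boldsymbol\epsilon)\ge K^{-1}\sum_j1/\ell_j-O(1/T)$.

*Upper bound.* In each round, reserve $b$ slots for every group. Assign the other $S-Kb$ slots, called *free* slots, one at a time. Each goes to a group that has received the fewest free slots so far, among those with an unsampled available client. Relabel the groups so that $X_1\le\dots\le X_K$.

Fix $j$ and let $B=\{1,\dots,j\}$. Call a free slot *low* if, just before it was assigned, its recipient's number of free slots was at most the final such number of group $j$. Let $Q_t$ be the number of low slots in round $t$, and let $Q=\sum_tQ_t$. Counting by groups gives

$$Q\le\frac{ST}K\big(L_j(\boldsymbol X)-K\alpha\big)+K. \tag{24}$$

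In round $t$, either $Q_t=S-Kb$, or all available clients of $B$ are sampled and $Q_t\ge A_t(B)-jb$. In both cases,

$$\min\{S,A_t(B)\}\le jb+\frac{S-jb}{S-Kb}\,Q_t.$$

Summing over $t$ and using (3) gives $Q\ge ST(1-\alpha)\sigma_j$. By (23) and (24), the vector with entries $v_i=X_i+K/(ST)$ satisfies $L_j(\boldsymbol v)\ge L_j(\boldsymbol\ell)$ for all $j$. Lemma 5 and the bound $X_i\ge\alpha$ now give $J(\boldsymbol x)\le K^{-1}\sum_j1/\ell_j+O(1/T)$. Together with Lemmas 1 and 2, the two bounds prove (20).

Finally, the $\ell_j$ are strictly increasing and sum to $L_K(\boldsymbol\ell)=K$. By strict convexity, (20) exceeds one for $K\ge2$. For $K=2$, we have $\ell_1=1/(2-\alpha)$ and $\ell_2=2-\ell_1$, which gives the stated value. □
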